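# EXACT LIMITS OF EFFICIENT SAMPLING FROM LEARNED VELOCITY AND SCORE FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained flow or diffusion model leaves its sampler open, and recent work chooses the sampler user by user, according to whether the velocity or the score was learned better. We determine how much of a field's accuracy any efficient sampler can pass on to its samples. Weight the training error by $w$ and the error of the generated law by $v$, both functions of the signal-to-noise ratio. With unlimited computation, the generated error can be kept below the training error whenever $v\le w$. In polynomial time, under the randomized Exponential Time Hypothesis, this is possible **if and only if $v(a)\le w(b)$ for all $a\le b$**. In particular, a law that matches a network's flow-matching loss always exists, but no efficient sampler guarantees that loss within any constant factor. For two heads with errors $\delta_b,\delta_s$, the known bound $\sqrt{\delta_b\delta_s}$ lies exactly on the boundary of tractability. The lower bound holds for explicit networks with polynomially small loss, even when an oracle picks each user's stochasticity level.

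## 1 INTRODUCTION

Stochastic interpolants separate training from sampling. Once a velocity and a score are known, a whole family of SDEs, indexed by a stochasticity level $\epsilon$, generates the same law (Albergo et al., 2025). With learned fields the members of the family differ. The recommender STIR (Anonymous, 2027) uses this freedom to give each user a level of their own. Its analysis bounds the generated error by the velocity error $\delta_b$ and the score error $\delta_s$, and lowers the level for users whose velocity is accurate. At the best level, its Thm. 11 bounds the KL divergence by $\sqrt{\delta_b\delta_s}$.

This raises a question that bounds for one family cannot answer: how much of the accuracy of a learned field can a sampler deliver? Samplers can also use correctors, restarts, rejection or search, and they can inspect the weights. We answer the question for all polynomial-time samplers and for a general class of training losses. Earlier work is discussed in App. A. Our contributions are the following.

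- **An exact criterion.** We characterize the pairs of training loss and output loss for which an efficient sampler exists, including the optimal constant (Thm. 4).
- **An unbounded computational gap for flow matching.** The velocity loss can be delivered in full with unlimited computation, and within no constant factor in polynomial time.
- **The limit of two heads.** Each $\alpha\in[0,1]$ gives a valid guarantee $\delta_b^{\alpha}\delta_s^{1-\alpha}$ in the corresponding loss. It is efficiently attainable exactly when $\alpha\le1/2$ (Cor. 5).
- **The mechanism.** An error made at one noise level can be forced to appear in the output, at full size, at any higher noise level (Thm. 6).

The lower bound is the new result. The two matching upper bounds adapt known arguments, which we credit where they are used.

## 2 PROBLEM FORMULATION

We fix a user and suppress the history. The catalog is $\mathcal X=\{\pm1\}^d$, as for items named by binary identifiers, and the user's next item has an arbitrary law $p$ on $\mathcal X$.

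The linear interpolant $x_t=(1-t)x_0+tx_1$ has signal-to-noise ratio (SNR) $\tau=t^2/(1-t)^2$. After multiplication by $t/(1-t)^2$, it has the law $p_\tau$ of
$$\xi_\tau=\tau X+W_\tau,\qquad X\sim p,$$
where $W$ is an independent Brownian motion. A *denoiser* is a measurable map $D(\tau,\xi)\in[-1,1]^d$. The exact denoiser is $D^p=\mathbb E[X\mid\xi_\tau=\xi]$.

**Definition 1** (Weighted loss)**.** *A* weight *is a function $w:(0,\infty)\to(0,\infty)$, computable in polynomial time, such that $\log w$ is Lipschitz in $\log\tau$ and $w(\tau)=O(\tau^{-1/2})$ at zero. For a denoiser $D$ and a law $q$ on $[-1,1]^d$, set*
$$\mathcal L_w(p,D)=\frac12\int_0^\infty w(\tau)\,\mathbb E_{p_\tau}\|D-D^p\|^2\,\mathrm d\tau,\qquad \mathcal L_w(p,q)=\mathcal L_w(p,D^q).\tag{1}$$

The first quantity is the excess training loss. The second applies the same loss to the law that the sampler actually generates.

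The velocity is $(D^p-x)/(1-t)$ and the score is $(tD^p-x)/(1-t)^2$, so either head defines a denoiser. A change of variables identifies $\delta_b$ and $\delta_s$ with Eq. (1) at the weights
$$w_b(\tau)=\tau^{-1/2},\qquad w_s(\tau)=\tau^{1/2}.$$

The mismatched estimation identity (Verdú, 2010) states that
$$H_{p,q}(\tau):=\mathrm{KL}(p_\tau\|q_\tau)=\frac12\int_0^\tau\mathbb E_{p_{\tau'}}\|D^q-D^p\|^2\,\mathrm d\tau',\qquad H_{p,q}(\infty)=\mathrm{KL}(p\|q).\tag{2}$$
Thus $\mathcal L_w(p,q)=\int w\,\mathrm dH_{p,q}$. Each nat of divergence is charged at the SNR where it becomes visible, and $w\equiv1$ gives the KL divergence itself.

A *network* is a denoiser given by a Boolean circuit of size $|D|$ and precision $\beta$. For $\tau<\beta$, the circuit reads $(\tau,\xi)$ clipped to $[-2^\beta,2^\beta]$ and rounded down to multiples of $2^{-\beta}$. For $\tau\ge\beta$, the network returns $\operatorname{sign}\xi$.

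**Definition 2** (Efficient delivery)**.** *A weight $v$ is* efficiently delivered *from $w$ if there is a randomized algorithm with the following property. Given a network $D$ and $\zeta\in(0,1)$, it runs in time $\mathrm{poly}(|D|,1/\zeta)$ and outputs a point of $[-1,1]^d$ whose law $q$ satisfies*
$$\mathcal L_v(p,q)\le\mathcal L_w(p,D)+\zeta\qquad\text{for every law }p\text{ on }\mathcal X.\tag{3}$$

Constant factors are included by rescaling $w$. Our lower bound assumes the randomized Exponential Time Hypothesis (rETH; Impagliazzo & Paturi, 2001): for some $c>0$, no bounded-error algorithm decides 3-SAT on $K$ variables in time $O(2^{cK})$.

## 3 WHAT A SAMPLER CAN DELIVER

### 3.1 WITHOUT A TIME LIMIT

A learned field need not be the exact field of any law. The classical dominance argument for proper scoring rules (see Predd et al., 2009) shows that this costs nothing in principle.

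**Proposition 3** (Full delivery; Proof in App. E.1)**.** *For every weight $w$ and denoiser $D$, there is a law $q$ on $\mathcal X$ such that $\mathcal L_w(p,q)\le\mathcal L_w(p,D)$ for all $p$.*

This explains the choice of Eq. (3). Fix a user $p$, a loss budget $\delta$ and any measure of output quality. A sampler that is exact on exact fields returns $q$ when given $D^q$. Its worst case within the budget is therefore at least as bad as the worst $q$ with $\mathcal L_w(p,q)\le\delta$. The sampler of Prop. 3 never leaves that set, so it is optimal among such samplers for all users, budgets and quality measures at once.

### 3.2 IN POLYNOMIAL TIME

**Theorem 4** (Exact criterion; Proof in App. D)**.** *Assume rETH. A weight $v$ is efficiently delivered from a weight $w$ if and only if*
$$v(a)\le w(b)\qquad\text{for all }0<a\le b.\tag{4}$$
*Sufficiency is unconditional, and the sampler outputs catalog items. Necessity remains true under both of the following relaxations:*

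*(a) Eq. (3) is required only when $\mathcal L_w(p,D)\le d^{-c}$, for any fixed $c$;*

*(b) the sampler receives $O(\log(|D|/\zeta))$ bits of advice that may depend on $p$ and $D$.*

The best factor by which an efficient sampler converts $\mathcal L_w$ into $\mathcal L_v$ is therefore exactly
$$\Gamma(v,w)=\sup_{a\le b}\frac{v(a)}{w(b)}.$$
Relaxation (b) covers an oracle that selects, for each user, the best of polynomially many levels or samplers.

Table 1: **The factor lost between training loss and output loss, for $v=w$.**

| Training loss | Unlimited time | Polynomial time |
|---|---|---|
| Score, $\tau^{1/2}$ | 1 | 1 |
| Likelihood, $1$ | 1 | 1 |
| Velocity, weight held constant outside $t\in[0.01,0.99]$ | 1 | $99^2$ |
| Velocity, $\tau^{-1/2}$ | 1 | $\infty$ |

**Losses That Favour High Noise.** For a nonincreasing weight, $\Gamma(w,w)=\sup w/\inf w$. When this is finite, the ordinary DDPM sampler already attains it through its KL bound. For these losses no per-user level, corrector or search improves the worst-case factor.

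### 3.3 THE TWO FIELD ERRORS

Now give the sampler two networks $D_b,D_s$ and positive rational bounds
$$\mathcal L_{w_b}(p,D_b)\le\delta_b,\qquad\mathcal L_{w_s}(p,D_s)\le\delta_s$$
for the current user. This is the information on which STIR's rule for the level depends. For rational $\alpha\in[0,1]$, let $v_\alpha=w_b^\alpha w_s^{1-\alpha}=\tau^{1/2-\alpha}$.

**Corollary 5** (The square root is the boundary; Proof in App. E.2)**.** *There is a law $q$, depending only on $(D_b,D_s,\delta_b,\delta_s,\alpha)$, such that every $p$ obeying these bounds satisfies*
$$\mathcal L_{v_\alpha}(p,q)\le\delta_b^\alpha\,\delta_s^{1-\alpha}.$$
*For $\alpha\le1/2$, this is attained up to an additive $\zeta$ in polynomial time. For $\alpha>1/2$, under rETH, it is not, even if the right side is multiplied by any constant.*

At $\alpha=1/2$ the statement is $\mathrm{KL}(p\|q)\le\sqrt{\delta_b\delta_s}$. Every guarantee in this scale that relies more on the score is tractable, and every one that relies more on the velocity is intractable.

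## 4 WHY ERRORS MOVE TOWARD HIGH NOISE

The lower bound rests on a network whose error is confined to a window $[b_1,b_2]$. Keeping that error out of a noisier window $[a_1,a_2]$ requires solving satisfiability faster than by guessing.

**Theorem 6** (Hard instances; Proof in App. C)**.** *Fix dyadic rationals $0<a_1<a_2<b_1<b_2$ and an integer $R\ge1$. From a circuit $C$ with $K$ inputs one can construct, in polynomial time:*

- *a network $D$ in dimension $d\ge K$;*
- *a number $\eta\le d^{-R}$ with $1/\eta$ polynomially bounded;*
- *a polynomial-time test on rational points of $[-1,1]^d$, which accepts nothing if $C$ is unsatisfiable.*

*If $C$ is satisfiable, there is a law $p$ on $\mathcal X$ with the following properties.*

*(a)* Training error. *For every weight $w$,*
$$\mathcal L_w(p,D)\le\eta\Big(K\log2\cdot\max_{[b_1,b_2]}w+O_w(1)\Big).$$

*(b)* Output error. *Fix $0<\kappa<\kappa'<1$, and let $K$ be sufficiently large. If a law $q$ on rational points of $[-1,1]^d$ satisfies*
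$$H_{p,q}(a_1)\le1/d,\qquad H_{p,q}(a_2)-H_{p,q}(a_1)\le\kappa\,\eta K\log2,$$
*then the test accepts a sample from $q$ with probability at least $\eta\,2^{-\kappa'K}$.*

The target is uniform except for a rare component of mass $\eta$. An item from that component has three parts, which become visible in order.

1. **Proofs.** Many zero-knowledge proofs that $C$ is satisfiable become statistically visible in $[a_1,a_2]$. Their effect on the denoiser can be computed without a satisfying assignment. Imitating that effect with an actual item certifies satisfiability.
2. **Key.** A satisfying assignment becomes readable in $[b_1,b_2]$. The network has to guess it, at a cost of $K\log2$ nats.
3. **Hints.** The randomness of the proofs becomes readable last, which lets the network finish denoising efficiently.

The network pays for its ignorance only at the second stage. A sampler that omits the rare component is already exposed at the first.

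## 5 CONCLUSION

An efficient sampler can guarantee accuracy at a given noise level only to the extent that training enforced it there and at every lower noise level. This rule gives the exact constant for every pair of weights, separates the velocity loss from the score loss, and explains the place of $\sqrt{\delta_b\delta_s}$.

The lower bound is a worst-case statement about exponentially large catalogs. It does not contradict measured gains from personalization. It shows that a stronger general guarantee for such gains needs assumptions on the target or the network beyond a small training loss.

## REFERENCES

M. S. Albergo, N. M. Boffi, and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. *JMLR*, 2025.

Anonymous. Unified framework for generative sequential recommendation. Under review at ICLR, 2027.

A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *FOCS*, 2020.

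Y. Chen and E. Vanden-Eijnden. Variational optimality of Föllmer processes in generative diffusions. arXiv:2602.10989, 2026.

B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, and U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.

C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*, 1992.

G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: Beyond path-space analyses. arXiv:2611.23617, 2026.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *JCSS*, 2001.

J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

D. P. Kingma and R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. *NeurIPS*, 2023.

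A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

R. Paturi and P. Pudlák. On the complexity of circuit satisfiability. *STOC*, 2010.

I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 1991.

J. B. Predd, R. Seiringer, E. H. Lieb, D. N. Osherson, H. V. Poor, and S. R. Kulkarni. Probabilistic coherence and proper scoring rules. *IEEE Trans. Inf. Theory*, 2009.

B. P. Schaeffer, R. M. S. Rosa, and G. Valle. The effect of stochasticity in score-based diffusion sampling: A KL divergence analysis. arXiv:2506.11378, 2025.

M. J. Song. Cryptographic hardness of score estimation. arXiv:2404.03272, 2024.

Y. Song, C. Durkan, I. Murray, and S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.

K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871, 2021.

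S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu, and T. Jaakkola. Restart sampling for improving generative processes. *NeurIPS*, 2023.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A RELATED WORK

**Levels and Losses.** The likelihood weight bounds the KL error of DDPM (Song et al., 2021). Work on the level minimizes a path-space bound (Albergo et al., 2025; Chen & Vanden-Eijnden, 2026) or follows the KL divergence within the SDE family (Schaeffer et al., 2025). Dupuis et al. (2026) sharpen the bound for regular networks. Kingma & Gao (2023) read weights that decrease with SNR as averages of variational bounds on noised data. Those bounds concern the sampler's intermediate states. Thm. 4 shows that no efficient sampler transfers them to noised copies of its output.

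**Computational Limits.** Known barriers concern learning or computing the score (Song, 2024; Montanari & Vu, 2025), posterior sampling (Gupta et al., 2024), and the number of evaluations (Xun & Price, 2026). Here an accurate network is supplied and the task is unconditional sampling. Closest in spirit, Giapitzakis et al. (2026) show that an inefficient projection onto exact scores is essentially optimal for targets with a Poincaré inequality, and ask whether there is a computational gap. We establish a gap, and its exact size, for weighted losses and unrestricted targets. We do not settle their question for Poincaré targets.

**Tools.** Hardness of realizing prescribed correlations goes back to Pitowsky (1991). Broadbent & Grilo (2020) use locally simulable proofs to show hardness of a marginal problem. Lemma 8 is a variant of the randomizing tableaux of Kilian (1988) and Dwork et al. (1992). Lemma 9 is the amplification argument of Paturi & Pudlák (2010). The sampler in App. D.2 combines restart passes (Xu et al., 2023) with the stationary-law inequality that Takabatake & Akaho (2021, Thm. 3) prove for pseudo-Gibbs sampling.

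## B PROOFS OF THE LEMMAS

### B.1 Hiding a Bit Until a Prescribed SNR

Let $u$ be uniform on $\mathcal X$. Given $X=x\in\mathcal X$, the likelihood ratio of $\xi_\tau$ against $u_\tau$ is $\prod_i(1+x_i\tanh\xi_i)$. Put
$$\rho(\tau)=\mathbb E_u\tanh^2\xi_{\tau,1}=\mathbb E[\tanh\xi_{\tau,1}\mid X_1=1].$$
This is one minus the minimum mean-square error of a fair bit. It is strictly increasing, below $1$, and at most $\tau+\tau^2$.

A *cell* of length $j$ *holding* $z\in\{\pm1\}$ consists of $j$ coordinates, uniform subject to their product being $z$. A *blank* cell is uniform. Given their bits, different cells are drawn independently.

Write $T=\prod_{i\le j}\tanh\xi_i$ for the statistic of a cell. A cell holding $z$ has likelihood ratio $1+zT$ and posterior mean
$$\tanh\xi+\nabla\log(1+zT).\tag{5}$$
Under $u$, the variable $T$ is symmetric and $\mathbb ET^2=\rho^j$. A *register* is a set of cells that all hold the same bit or are all blank.

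**Lemma 7.** *Consider $N$ cells of length $j$ at SNR $\tau$.*

*(a) If they hold fixed bits, their observation has KL divergence at most $N\rho(\tau)^j$ from that of blank cells.*

*(b) If they form a register, the true hypothesis among $+$, $-$ and blank has more than four times the likelihood of each alternative, except with probability at most $4\exp(-N\rho(\tau)^j/8)$.*

*Proof.* Each cell has $\chi^2$ divergence $\rho^j$, which gives (a). By symmetry of $T$, both $\mathbb E_u\sqrt{1\pm T}$ and $\mathbb E_u\sqrt{1-T^2}$ are at most $1-\rho^j/8$. Part (b) follows from Markov's inequality applied to the square root of each of the two likelihood ratios. □

### B.2 Solutions That Can Be Simulated Locally

**Lemma 8.** *Fix $k\ge1$. A polynomial-time algorithm maps a circuit $C$ to an integer matrix $B$ with $m$ columns, such that $Bz=0$ has a solution in $\{\pm1\}^m$ only if $C$ is satisfiable. For each satisfying assignment $\theta$ there is a random solution $z(\theta,g)$, whose* seed *$g$ consists of polynomially many independent uniform symbols from alphabets of size at most six. It has the following properties.*

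*(i) Each $z_i$ has mean zero.*

*(ii) Each $z_i$ depends on at most five symbols, through a table computable in polynomial time from $(C,\theta)$.*

*(iii) The joint law of any $k$ bits is computable in polynomial time from $C$ alone.*

*Proof.* Apply the standard reduction to graph 3-colouring, which maps satisfying assignments to proper colourings in polynomial time. Use the three transpositions of $S_3$ as colours. Two colours differ exactly when their product is a 3-cycle. Let $\ell=4k+1$.

**The Constraints.** For each vertex $y$ of the graph, take a directed loop of $\ell$ edges. All loops share one base point. Consider the following closed walks, each with a prescribed element $\sigma$:

- for each vertex $y$, its loop, with $\sigma=(12)$;
- for each edge $yy'$, the loop of $y$ followed by that of $y'$, with $\sigma=(123)$.

To each walk attach a cylindrical square grid with rows $0,\dots,\ell$, whose row $0$ is the walk. Call row $\ell$ the top. A labelling assigns an element of $S_3$ to each directed edge, and its inverse to the reversed edge. It is *valid* if the product around every square is $1$ and each top row reads $(\sigma,1,\dots,1)$.

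In a valid labelling, the products along consecutive rows are conjugate. The products $c_y$ along the loops are therefore transpositions, and they form a proper colouring.

Conversely, let $(c_y)$ be a proper colouring. Label loop $y$ by $(c_y,1,\dots,1)$. In each grid, copy row $0$ to rows $1,\dots,\ell-1$, with vertical labels $1$ between these rows. Let $(r_i)$ and $(r_i')$ be the labels of rows $\ell-1$ and $\ell$. Choose $h_0$ with $\prod_i r_i=h_0\sigma h_0^{-1}$, and give the last vertical edges the labels $h_i=r_i^{-1}h_{i-1}r_i'$. This recursion returns to $h_0$ after one turn, so the labelling is valid.

**The Randomization.** A *gauge* assigns $g(x)\in S_3$ to each point, with $g=1$ on top rows. It replaces the label $\lambda$ of an edge $x\to x'$ by $g(x)^{-1}\lambda g(x')$, and it preserves validity. Apply a uniform gauge to the labelling above. The resulting law is unchanged if a fixed gauge is applied first.

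Take any set of fewer than $\ell$ edges. Its connected components receive independent labels. Each component falls into one of two cases.

- *It meets a top row.* It then lies in rows $1,\dots,\ell$ of one grid. A fixed gauge makes all vertical labels between those rows equal to $1$. Validity forces each of these rows to equal the known top row.
- *It meets no top row.* Every loop has an edge such that the component contains neither that edge nor any copy of it in a higher row. Move $c_y$ to that edge, using the gauge equal to $c_y^{-1}$ at the interior points of the loop that precede it and to $1$ elsewhere on the loop. Extend this gauge constantly along columns through row $\ell-1$. All labels in the component become $1$.

In both cases the component carries a uniform gauge transform of a labelling known without the colouring. Its law is found by enumerating $6^{O(k)}$ gauges.

**The Linear System.** Introduce a $0/1$ variable for each edge and label. Introduce another for each square and each labelling of its four edges with product $1$. Require that every edge has one label, that top edges have their prescribed labels, and that the variables of each square sum to the corresponding variables of its edges. These are linear equations, and their $0/1$ solutions are the valid labellings.

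Write the $i$-th variable as $(1+z_0z_i)/2$ and multiply each equation by $2z_0$. This gives $Bz=0$. Add to the seed a uniform sign $z_0$, which gives (i). Each bit depends on $z_0$ and on the labels of at most one square, which gives (ii). Any $k$ bits involve at most $4k<\ell$ edges, which gives (iii). □

### B.3 Amplification

**Lemma 9** (Paturi & Pudlák, 2010)**.** *Let $0<\kappa'<1$ be rational. Suppose a randomized polynomial-time algorithm never accepts an unsatisfiable circuit, and accepts every satisfiable circuit with $K$ inputs with probability at least $\frac122^{-\kappa'K}$. Then rETH is false.*

*Proof.* Let $K'=\lceil\kappa'K\rceil+2$. Draw a uniform affine map $h$ over $\mathbb F_2$ from $\{0,1\}^{K'}$ to the algorithm's random tapes. Let $C'(y)$ run the algorithm on $C$ with tape $h(y)$.

If $C$ is unsatisfiable, so is $C'$. Otherwise the tapes are pairwise independent and at least two accept in expectation, so Chebyshev's inequality makes $C'$ satisfiable with probability at least $1/2$.

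After a constant number $i$ of rounds, the circuit has polynomial size and at most $(\kappa')^iK+O(1)$ inputs. Exhaustive search, repeated $O(2^i)$ times with fresh maps, decides $C$ in time $2^{(\kappa')^iK}\mathrm{poly}(|C|)$. Since $i$ is arbitrary, rETH fails. □

## C PROOF OF THEOREM 6

Constants in this section may depend on the four SNR values, on $R$ and on the weight, but not on $C$.

### C.1 Parameters and Target

We choose the parameters in the following order. Put $b_3=b_2+1$. Fix rationals
$$\rho(a_1)<\rho_1<\rho(a_2),\qquad\rho(b_1)<\rho_2<\rho(b_2)<\rho_3<\rho(b_3),$$
and an integer $L$ with $(\rho(b_2)/\rho_3)^L<\rho_1^2$. For an integer $j\ge1$, put
$$N_1=\lceil\rho_1^{-2j}\rceil,\qquad N_2=\lceil\rho_2^{-j}\rceil,\qquad N_3=\lceil\rho_3^{-Lj}\rceil.$$
Fix an integer $M$ such that $2^jj(N_1+N_2+LN_1N_3)\le\Delta:=2^{Mj}$ for all $j$. By dominated convergence, there is an integer $r$ with
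$$\mathbb E\tanh^r\big(b_3+1+\sqrt{b_3}\,|Z|\big)\le2^{-1-M(R+3)},\qquad Z\sim\mathcal N(0,1).\tag{6}$$

Apply Lemma 8 with $k=2rM(R+4)$, and put $G=B^\top B$. Let $n=\mathrm{poly}(|C|)$ exceed a large constant and each of $|C|$, $K$, $m$, the bit length of the seed, and $\sum_{i,i'}|G_{ii'}|$. Finally take $j=J\lceil\log_2n\rceil$, with the constant $J\ge2r$ large enough that
$$\begin{aligned}
N_1\rho(a_1)^{2j}&\le n^{-4},& N_1\rho(a_2)^{2j}&\ge n^4,\\
N_2\rho(b_1)^{j}&\le n^{-4},& N_2\rho(b_2)^{j}&\ge n^4,\\
N_1N_3\rho(b_2)^{Lj}&\le n^{-4},& N_3\rho(b_3)^{Lj}&\ge n^4.
\end{aligned}\tag{7}$$
Then $\Delta$ is polynomial in $n$. Set $\eta=\Delta^{-R}$.

For a satisfying assignment $\theta$, define a law $\nu$ on $\mathcal X$ by drawing $N_1$ independent seeds and filling three parts.

- *Proofs:* for each seed $g$, a block of $m$ cells of length $j$ holding $z(\theta,g)$.
- *Key:* for each bit of $\theta$, a register of $N_2$ cells of length $j$.
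- *Hints:* for each bit in the symbol-by-symbol encoding of each seed, a register of $N_3$ cells of length $Lj$.

The total dimension satisfies $K\le d\le\Delta$. The target is
$$p=(1-\eta)u+\eta\nu.$$

We also need a reference law. Let $\bar\nu$ have three independent parts: proofs with the same marginal as under $\nu$, a key part holding a uniformly random string, and blank hints. Put $\bar p=(1-\eta)u+\eta\bar\nu$.

### C.2 The Network

The network has precision $n$. We describe its computation in real arithmetic and account for rounding at the end.

**Truncation.** For $\tau\le b_3$ and any item, the rounded coordinates satisfy $|\xi_i|\le b_3+1+\sqrt{b_3}|Z_i|$ with independent standard normal $Z_i$. By Eq. (6) and Markov's inequality, a proof cell has $|T|>2^{-j/r}$ with probability at most $\Delta^{-R-3}$. Outside an event of probability $\Delta^{-R-2}$, every proof block therefore satisfies
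$$\sum_{i\le m}|T_i|\le n2^{-j/r}\le2^{-j/(2r)}\le1/4.$$

Let $\Pi(z)=\prod_{i\le m}(1+z_iT_i)$ be the likelihood ratio of a block. Let $\tilde\Pi$ keep the terms of degree below $k$ in its expansion. Outside the exceptional event, for all $z$,
$$\Pi,\tilde\Pi\in[1/2,3/2],\qquad|\Pi-\tilde\Pi|\le2^{-jk/(2r)}=\Delta^{-R-4}.$$
Hence, for any law on the seed and any function $f$ of the seed with $|f|\le1$,
$$\left|\frac{\mathbb Ef\Pi}{\mathbb E\Pi}-\frac{\mathbb Ef\tilde\Pi}{\mathbb E\tilde\Pi}\right|\le4\Delta^{-R-4},\qquad|\log\mathbb E\Pi-\log\mathbb E\tilde\Pi|\le2\Delta^{-R-4}.\tag{8}$$

**Phase I, $\tau<b_2$.** The network approximates
$$D^{\bar p}=(1-\pi)\tanh\xi+\pi D^{\bar\nu},\qquad\pi=\frac{\eta F}{1-\eta+\eta F},\qquad F=\frac{\mathrm d\bar\nu_\tau}{\mathrm du_\tau}.$$
The ratio $F$ is the product of the factors $\mathbb E\Pi$ over proof blocks and the factors $\frac12[\prod(1+T)+\prod(1-T)]$ over key registers.

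The key and hint coordinates of $D^{\bar\nu}$ are explicit. A proof coordinate equals $\mathbb Ef\Pi/\mathbb E\Pi$, where $f$ is the function of one bit given by Eq. (5).

The network replaces $\Pi$ by $\tilde\Pi$ throughout. Each resulting term involves at most $k$ bits, so Lemma 8(iii) computes it *without $\theta$*. Since $\pi$ is $1/4$-Lipschitz in $\log F$ and $N_1\le\Delta$, Eq. (8) bounds the error in each coordinate by $O(\Delta^{-R-3})$.

**Phase II, $b_2\le\tau<b_3$.** The network reads each key register by maximum likelihood. If one is blank, or if the string read does not satisfy $C$, it returns $\tanh\xi=D^u$. Otherwise it takes that string as $\theta$ and approximates $D^\nu$ as follows.

The key coordinates follow from Eq. (5). Given only the observed hints, the symbols of each seed are independent, with explicit posteriors. The full posterior of the seed is this product law reweighted by $\Pi$. Each proof or hint coordinate of $D^\nu$ is thus a ratio as in Eq. (8), with $f$ depending on boundedly many symbols. By Lemma 8(ii), the truncated ratio is computable in polynomial time.

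By Lemma 7(b) and Eq. (7), the network identifies the mixture component, and reads $\theta$ correctly under $\nu$, except with probability $e^{-\Omega(n)}$. In this phase it therefore approximates $\mathbb E[X\mid\xi_\tau,\text{component}]$.

**Phase III, $b_3\le\tau<n$.** The network treats the key as in Phase II. If the key is accepted, it also reads the hints by maximum likelihood, computes the bit of every cell, and applies Eq. (5). Except with probability $e^{-\Omega(n)}$, this equals $\mathbb E[X\mid\xi_\tau,\text{component},\text{seeds}]$.

**Rounding.** The phase boundaries are dyadic, so rounding $\tau$ does not affect them. Every exact denoiser on $\mathcal X$ is independent of $\tau$. It is also $d$-Lipschitz in $\xi$, because its Jacobian is a posterior covariance. The log-likelihoods of a register are $2$-Lipschitz in each coordinate, so the margin in Lemma 7(b) survives rounding.

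For $\tau<n$, we have $\|\xi\|_\infty\le3n$ except with probability $e^{-\Omega(n)}$. Every factor $1\pm T$ is then at least $e^{-O(n)}$, so polynomially many bits give numerical accuracy $2^{-n}$. On all inputs, we limit the running time and clip the output to the cube. This defines a network $D$, constructible from $C$ in polynomial time whether or not $C$ is satisfiable.

Under $p$, the mean-square distance between $D$ and the quantity it approximates is $O(d\Delta^{-R-2})=O(\eta/\Delta)$ in Phases I and II. It is $e^{-\Omega(n)}$ in Phase III.

### C.3 Proof of Part (a)

For any side information $I$, Jensen's inequality gives
$$\mathbb E\|D-D^p\|^2\le\mathbb E\big\|D-\mathbb E[X\mid\xi_\tau,I]\big\|^2.$$
Apply this in Phases II and III. For $\tau\ge n$, apply it with $I=X$, where the right side is at most $4de^{-\tau/2}$. Weights grow at most polynomially, so the range $\tau\ge b_2$ contributes $O(\eta)$ to $\mathcal L_w(p,D)$.

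In Phase I, the ideal denoiser $D^{\bar p}$ has loss $\int_0^{b_2}w\,\mathrm dH_{p,\bar p}$. Joint convexity of KL gives $H_{p,\bar p}\le\eta H_{\nu,\bar\nu}$. The proof marginals of $\nu$ and $\bar\nu$ agree, so the chain rule leaves two terms.

- *The key term* is at most $K\log2$. Flipping coordinates shows that it is the same for every key string. It therefore equals the mutual information between a uniform key and its observation, which is at most $KN_2\rho(\tau)^j$ by Lemma 7(a).
- *The hint term*, conditional on the observed proofs, is at most $nN_1N_3\rho(\tau)^{Lj}$ by convexity and Lemma 7(a).

By Eq. (7),
$$H_{p,\bar p}(\tau)\le\eta\,\frac{\rho(\tau)}{\rho(b_1)}=O(\eta\tau)\quad(\tau\le b_1),\qquad H_{p,\bar p}(b_2)\le\eta(K\log2+1).$$
Since $w=O(\tau^{-1/2})$ on $(0,b_1]$, integration by parts bounds the contribution of that range by $O(\eta)$. The ideal loss is thus at most $\eta K\log2\cdot\max_{[b_1,b_2]}w+O(\eta)$.

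Replacing $D^{\bar p}$ by $D$ changes the square root of this loss by $O(\sqrt{\eta/\Delta})$. As $K\le\Delta$, it changes the loss by $O(\eta)$. This proves (a).

### C.4 The Test

Define the multilinear polynomial
$$\psi(z)=\operatorname{tr}G+\sum_{i\ne i'}G_{ii'}z_iz_{i'}.$$
On $\{\pm1\}^m$ it equals the nonnegative integer $\|Bz\|^2$. Its minimum over $[-1,1]^m$ is attained at a vertex. Hence $\psi(z)<1$ at any point of $[-1,1]^m$ implies that $C$ is satisfiable.

For $x\in[-1,1]^d$, define the *soft bit* of a proof cell as the product, over its coordinates, of
$$\frac{\mathbb E\tanh(a_2x_i+\sqrt{a_2}Z)}{\rho(a_2)}\in[-1,1].$$
On $\mathcal X$ this is the bit that the cell holds. Call $x$ a *certificate* if the soft bits of some block satisfy $\psi\le1/2$.

The test computes these values of $\psi$ to within $1/8$ by one-dimensional quadrature, and accepts if one is at most $3/4$. It runs in polynomial time and accepts every certificate. It accepts nothing if $C$ is unsatisfiable.

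Now put $\phi=\rho(a_2)^j$ and define an event for $\xi_{a_2}$:
$$\Psi=\sum_{\text{blocks}}\Big(\phi^2\operatorname{tr}G+\sum_{i\ne i'}G_{ii'}T_iT_{i'}\Big),\qquad A=\{\Psi\le N_1\phi^2/4\}.$$
Given $X=x$, the statistics $T_i$ are independent, and each has mean $\phi$ times its soft bit. Each has second moment at most $\phi$, because $\mathbb E\tanh^2(a_2x_i+\sqrt{a_2}Z)$ increases with $|x_i|$.

Thus $\mathbb E[\Psi\mid x]=0$ on the support of $\nu$, while $\mathbb E[\Psi\mid x]>N_1\phi^2/2$ if $x$ is not a certificate. The $N_1$ summands are independent, have variance at most $n^2\phi^2$, and lie within $2n$ of their means. Bernstein's inequality and $N_1\phi^2\ge n^4$ give
$$\nu_{a_2}(A)\ge1-e^{-n^2/38},\qquad q_{a_2}(A)\le q(\text{certificate})+e^{-n^2/38}.\tag{9}$$

### C.5 Proof of Part (b)

**The Rare Component Is Invisible at $a_1$.** Write $\phi_1=\rho(a_1)^j\le n^{-2}$. By Lemma 8(i), one proof block has $\chi^2$ divergence from a blank block equal to
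$$\sum_{|S|\ge2}\Big(\mathbb E\prod_{i\in S}z_i\Big)^2\phi_1^{|S|}\le(n\phi_1)^2.$$
Sum over blocks, and bound the other two parts by the chain rule, convexity and Lemma 7(a). Eq. (7) then gives $H_{\nu,u}(a_1)\le n^{-2}+2n^{-3}$.

Let $Y=\{y:p_{a_1}(y)\le2q_{a_1}(y)\}$. We have $p_{a_1}(Y^c)\le2\,\mathrm{TV}(p_{a_1},q_{a_1})$ and $\mathrm{TV}(\nu_{a_1},p_{a_1})\le\mathrm{TV}(\nu_{a_1},u_{a_1})$. Pinsker's inequality and the hypothesis $H_{p,q}(a_1)\le1/d$ therefore give
$$\nu_{a_1}(Y)=1-o(1).\tag{10}$$
Here $o(1)$ is uniform as $K\to\infty$, since $n,d\ge K$.

**Omitting It Is Charged Between $a_1$ and $a_2$.** Let $P,Q$ be the laws of $(\xi_{a_1},\xi_{a_2})$ under $p,q$. Let $P^y,Q^y$ be the conditional laws of $\xi_{a_2}$ given $\xi_{a_1}=y$. The law of $\xi_{a_1}$ given $\xi_{a_2}$ does not depend on $X$, so the chain rule gives
$$H_{p,q}(a_2)-H_{p,q}(a_1)=\int p_{a_1}(y)\,\mathrm{KL}(P^y\|Q^y)\,\mathrm dy.$$

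Take $\lambda=\kappa'K\log2$. The variational formula for KL, applied to $\lambda\mathbf 1_A$, gives
$$\mathrm{KL}(P^y\|Q^y)\ge\lambda P^y(A)-e^\lambda Q^y(A).$$
Use this on $Y$ and nonnegativity elsewhere. Since $p\ge\eta\nu$, Eqs. (9) and (10) yield
$$\begin{aligned}
\kappa\eta K\log2&\ge\lambda\,P(\xi_{a_1}\in Y,\ \xi_{a_2}\in A)-2e^\lambda q_{a_2}(A)\\
&\ge(1-o(1))\,\kappa'\eta K\log2-2\cdot2^{\kappa'K}q_{a_2}(A).
\end{aligned}$$
As $\kappa'>\kappa$, this forces $q_{a_2}(A)\ge2\eta2^{-\kappa'K}$ for large $K$. Also $e^{-n^2/38}\le\eta2^{-K}$, because $K\le n$ and $1/\eta$ is polynomial in $n$. By Eq. (9), a sample from $q$ is a certificate with probability at least $\eta2^{-\kappa'K}$. □

## D PROOF OF THEOREM 4

### D.1 Necessity

Suppose Eq. (4) fails. By continuity, there are dyadic rationals $a_1<a_2<b_1<b_2$ and rationals $\kappa<\kappa'<1$ such that
$$\max_{[b_1,b_2]}w<\kappa\min_{[a_1,a_2]}v.$$
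Given a circuit $C$, apply Thm. 6 with a large constant $R$. Run the supposed sampler on $D$ with $\zeta=\eta$. Circuits with boundedly many inputs are decided directly, so we may assume that $K$ is large.

Let $C$ be satisfiable. Thm. 6(a) gives $\mathcal L_w(p,D)=O(d^{1-R})$, which meets the promise in relaxation (a). With the correct advice, Eq. (3) gives
$$\mathcal L_v(p,q)\le\kappa\,\eta K\log2\cdot\min_{[a_1,a_2]}v.$$
This implies the second hypothesis of Thm. 6(b).

For the first hypothesis, Eq. (2) gives $H_{p,q}(\tau)\le2d\tau$. With $\tau_0=1/(4d^2)$,
$$H_{p,q}(a_1)\le\frac1{2d}+\frac{\mathcal L_v(p,q)}{\min_{[\tau_0,a_1]}v}.$$
The minimum is at least $d^{-O(1)}$, with an exponent that depends only on $v$. For large $R$ the right side is at most $1/d$.

Now run the sampler $1/\eta$ times for each of the polynomially many advice strings. Accept $C$ if the test accepts some output. This takes polynomial time and never accepts an unsatisfiable circuit. It accepts a satisfiable one with probability at least $1-\exp(-2^{-\kappa'K})\ge\frac122^{-\kappa'K}$. By Lemma 9, rETH is false. □

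### D.2 Sufficiency

Assume Eq. (4). We use a horizon $\tau_1$, a multiple of four, and three small parameters $\tau_0,\gamma,h$. All are fixed at the end. Put $\vartheta=2^{-\tau_1/4}$ and $e(\tau)=\frac12\mathbb E_{p_\tau}\|D-D^p\|^2\le2d$.

Round up the running maximum of $v$ on a fine grid in $[\tau_0,\tau_1]$. By Eq. (4), this gives a nondecreasing right-continuous step function $\omega$ with
$$v\le\omega\le(1+\gamma)w\qquad\text{on }[\tau_0,\tau_1].$$
Extend it by constants to $[0,\infty)$, and put $\bar\omega=\omega(\tau_1)\le2w(\tau_1)$. Let $\mu$ be the law with distribution function $\omega/\bar\omega$. It has an atom at zero.

**One Pass.** The kernel $P_a$ takes an item $x$ and proceeds as follows.

1. Draw $\xi_a\sim\mathcal N(ax,aI)$, and draw $U$ uniformly from $[0,h)$.
2. Run to time $\tau_1$ with unit Brownian noise. Use drift zero before $a+U$. Afterwards use $D$ evaluated at the latest point of the grid $a+U+h\mathbb N$.
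3. Return $\operatorname{sign}\xi_{\tau_1}$ with probability $1-\vartheta$, and a uniform item otherwise.

For any law $q$ on $\mathcal X$, we claim that
$$\mathrm{KL}(p\|qP_a)\le H_{p,q}(a)+\int_a^{\tau_1}e+\iota,\qquad\iota=hd+2\vartheta+de^{-\tau_1/2}\log(2^d/\vartheta).\tag{11}$$
To prove this, fix $U$ and compare the pass with the true path on $[a,\tau_1]$ followed by $X$. The chain rule has three terms.

- The initial laws contribute $H_{p,q}(a)$.
- By Girsanov's theorem, the paths contribute half the integrated mean-square difference of the drifts. The true drift $D^p(\xi_\tau)$ is a martingale of norm at most $\sqrt d$. Orthogonality of its increments bounds this term by $hd+h\sum e(\tau)$, summed over grid points below $\tau_1$.
- The last step contributes at most $-\log(1-\vartheta)+de^{-\tau_1/2}\log(2^d/\vartheta)$, since $\operatorname{sign}\xi_{\tau_1}\ne X$ with probability at most $de^{-\tau_1/2}$.

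Data processing and convexity in $U$ give Eq. (11), because $h\sum e(\tau)$ averages to $\int_a^{\tau_1}e$.

**The Sampler.** Run $P_0$, which ignores its input and is the DDPM sampler. Then repeatedly draw $a\sim\mu$. Stop if $a=0$, and otherwise apply $P_a$ to the current item.

Summing the geometric series shows that the output law satisfies $q=\int qP_a\,\mu(\mathrm da)$. Also $q\ge\vartheta2^{-d}$ pointwise, so $H=H_{p,q}$ is bounded. Convexity and Eq. (11) give
$$\int\big(H(\infty)-H(a)\big)\,\mu(\mathrm da)\le\int\Big(\int_a^{\tau_1}e\Big)\mu(\mathrm da)+\iota.$$
Multiplying by $\bar\omega$ and applying Fubini's theorem,
$$\mathcal L_\omega(p,q)\le\int_0^{\tau_1}\omega e+\bar\omega\iota\le\mathcal L_w(p,D)+O(d\tau_0)+2d\gamma\int_0^{\tau_1}w+\bar\omega\iota.\tag{12}$$

**The Two Ends.** Eq. (4) makes $v$ bounded near zero. Hence
$$\mathcal L_v(p,q)\le\mathcal L_\omega(p,q)+O(d\tau_0)+\int_{\tau_1}^\infty v\,\mathrm dH.$$
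For the last term, use $\log(1+y)\le\sqrt y$ and subadditivity of the square root:
$$\begin{aligned}
H(\infty)-H(\tau)&\le\mathbb E_p[-\log q(X\mid\xi_\tau)]\\
&\le\mathbb E_p\sum_{x\ne X}\sqrt{\frac{q(x)}{q(X)}}\;e^{\langle x-X,\xi_\tau\rangle/2}\le4^d\vartheta^{-1/2}e^{-\tau/2}.
\end{aligned}\tag{13}$$
Choose $\tau_1$ to be a large multiple of $d+\log(1/\zeta)$. Then choose $\tau_0,\gamma,h$ to be small enough inverse polynomials. Since weights grow at most polynomially, all the error terms sum to at most $\zeta/2$.

**Running Time.** The number of passes is geometric, with polynomial mean $\bar\omega/\omega(0)$. Cap it at a polynomial, and generate all random variables to polynomially many bits. The network sees only rounded inputs, and a query lies exponentially close to a rounding boundary with exponentially small probability. The simulation can therefore be made accurate to $2^{-\mathrm{poly}}$ in total variation, for any prescribed polynomial.

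Because $q\ge\vartheta2^{-d}$, the simulated law $q'$ can be made to satisfy $|\log(q'/q)|\le\min\{1,\zeta/(8\bar\omega)\}$. Each $H(a)$ changes by at most this amount. Thus $\mathcal L_\omega=\bar\omega\int(H(\infty)-H(a))\,\mu(\mathrm da)$ changes by at most $\zeta/4$. Eq. (13) persists up to a constant factor, which the choice of $\tau_1$ absorbs. This proves Eq. (3). □

## E PROOFS OF THE PROPOSITION AND THE COROLLARY

### E.1 Proof of Proposition 3

By Fatou's lemma, $p\mapsto\mathcal L_w(p,D)$ is lower semicontinuous on the simplex of laws on $\mathcal X$. Let $q$ be a minimizer. Take any $p$ of finite loss and put $q^t=(1-t)q+tp$.

At each $(\tau,\xi)$, the value $D^{q^t}$ is the average of $D^q$ and $D^p$ with weights proportional to $(1-t)q_\tau(\xi)$ and $tp_\tau(\xi)$. The bias–variance identity therefore gives
$$(1-t)\mathcal L_w(q,D)+t\mathcal L_w(p,D)=\mathcal L_w(q^t,D)+(1-t)\mathcal L_w(q,q^t)+t\mathcal L_w(p,q^t).$$
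Since $\mathcal L_w(q^t,D)\ge\mathcal L_w(q,D)$, we obtain $\mathcal L_w(p,q^t)\le\mathcal L_w(p,D)$ for $0<t<1$. As $t\downarrow0$, $D^{q^t}\to D^q$ pointwise, and Fatou's lemma completes the proof. □

### E.2 Proof of Corollary 5

Put $\lambda=\delta_s/\delta_b$, and define
$$w=\alpha\lambda^{1-\alpha}w_b+(1-\alpha)\lambda^{-\alpha}w_s,\qquad D=\frac{\alpha\lambda D_b+(1-\alpha)\tau D_s}{\alpha\lambda+(1-\alpha)\tau}.$$
The weighted AM–GM inequality gives $v_\alpha\le w$. The coefficients of $D$ are proportional to the two terms of $w$, so convexity of the squared norm gives
$$\mathcal L_{v_\alpha}(p,D)\le\mathcal L_w(p,D)\le\alpha\lambda^{1-\alpha}\delta_b+(1-\alpha)\lambda^{-\alpha}\delta_s=\delta_b^\alpha\delta_s^{1-\alpha}.$$
Prop. 3 with weight $v_\alpha$ now supplies $q$.

If $\alpha\le1/2$, then $v_\alpha$ is nondecreasing. Implement $D$ as a network with enough precision to change its loss by at most $\zeta/2$. Then apply Thm. 4 with both weights equal to $v_\alpha$.

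If $\alpha>1/2$, suppose that a polynomial-time sampler attains the bound up to a factor $c$. Apply Thm. 6 with $[b_1,b_2]=[1,2]$, and use its network as both heads. Since $\sqrt2\log2<1$, the bounds $\delta_b=\delta_s=\eta K$ are valid for large $K$. With $\zeta=\eta$, the output satisfies $\mathcal L_{v_\alpha}(p,q)\le(c+1)\eta K$, and so
$$H_{p,q}(a_2)-H_{p,q}(a_1)\le(c+1)\,a_2^{\alpha-1/2}\,\eta K.$$
Choose $a_2$ small enough that the right side is at most $\frac12\eta K\log2$. The remainder of App. D.1, with $\kappa=1/2$, then contradicts rETH. □
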